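# The Cost of Compiling the Dual-Rail Encoding of a $k$-CNF

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortest and preferred abductive explanations are hard to compute from a compiled boolean classifier, but easy to compute from its compiled dual-rail encoding. We ask how much larger the second representation must be than the first when the classifier is definable by clauses of at most $k$ literals. For every fixed $k\ge3$, we prove that an OBDD of size $s$ can be turned into a dual-rail OBDD of size $s^{O(\log\log s)}$. This is optimal: there are Horn 3-CNF for which the explanations of a single decision require DNNF of size $s^{\Omega(\log\log s)}$. For $k=2$ the cost is polynomial. We prove an analogous bound on matrix rank over every field. It follows that, for a $k$-CNF given as a structured d-DNNF, optimal explanations, explanation counts and abductive Shapley values of positive decisions can be computed in time $s^{O(\log\log s)}$. Without a common order or vtree, finding a shortest explanation is NP-hard already for $k=3$. All size bounds are unconditional.

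## 1 Introduction

Formal explainability justifies a decision of a classifier by a set of feature values that forces it. A decision usually has many such abductive explanations, so one wants to select the best of them or to aggregate them into feature scores. Compiling the classifier does not make these tasks tractable. Ledaguenel, Capelli and Lagniez (2026) show that, for an Ordered Binary Decision Diagram (OBDD), finding a shortest explanation is NP-hard and counting explanations is #P-hard. They propose to compile the dual-rail encoding $f^\pm$, whose models are the implicants of the classifier $f$. Both tasks take polynomial time on a d-DNNF for $f^\pm$.

The value of this proposal depends on the cost of compiling $f^\pm$ instead of $f$. Their hardness results suggest an exponential cost, yet their experiments on CNF benchmarks show a typical overhead of one order of magnitude in compilation time. The classifiers in their reduction for explanations reject a few isolated instances, and so need very long clauses. This suggests a question: *if a classifier has short clauses and a small compiled representation, must its dual-rail encoding have one too?*

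We answer this question for OBDD. For every fixed $k\ge3$, the worst-case size of the compiled dual-rail encoding of a $k$-CNF with an OBDD of size $s$ is
$$s^{\Theta(\log\log s)}.$$
The upper bound is an algorithm that outputs an OBDD, while the lower bound holds against all DNNF. When $k$ grows, up to a constant fraction of $\log s$, the exponent is $2^k\log\log s$ up to a factor $O(k^2)$. We also extend the algorithmic consequences to structured d-DNNF (d-SDNNF). Our algorithms receive only the compiled classifier, and need neither the clauses nor the value of $k$.

| Input of size $s$ | Quantity | $k=2$ | fixed $k\ge3$ |
|---|---|---|---|
| OBDD | size of the compiled $f^\pm$ | polynomial | $s^{\Theta(\log\log s)}$ |
| d-SDNNF | time to optimize over or count implicants and explanations | polynomial | $s^{O(\log\log s)}$ |
| FBDD or d-DNNF | finding a shortest explanation | polynomial | NP-hard |

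*Table 1: Results for classifiers definable by a $k$-CNF.*

**Outline.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 proves two structural theorems on the dual-rail encoding of a $k$-CNF. Section 5 applies them to XAI queries. Section 6 gives the compilation algorithm and the matching lower bound. Section 7 concludes with the questions left open.

## 2 Related works

Diagrams representing all implicants of a function are known in logic synthesis as AND ternary decision diagrams. Iguchi, Sasao and Matsuura (1997) show that they have as many nodes as the OBDD for unate functions and for parity. The underlying three-valued function is also studied as the hazard-free extension (Ikenmeyer et al., 2019).

We know of two earlier bounds that apply to arbitrary $k$-CNF. The first comes from the power set construction, which Capelli and Mengel (2018) use to quantify variables in OBDD and structured d-DNNF. It turns width $w$ into $2^w$. The second is due to Ledaguenel et al. (2026): the dual-rail encoding turns treewidth or pathwidth $p$ into at most $2p+1$. This gives no useful bound in terms of compiled size. For example, the 2-CNF stating that at most one variable is true has linear treewidth and an OBDD of linear size. We replace $2^w$ by $w^{O(\log\log w)}$, with no assumption on the graph of the formula. To our knowledge, neither a subexponential upper bound nor a superpolynomial lower bound was known for $k$-CNF given as OBDD.

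Several of our tools are classical. We use universal sets (Kleitman and Spencer, 1973), branching on a short clause (Monien and Speckenmeyer, 1985), and the rectangle method for DNNF (Bova et al., 2016). Lemma 4 is in the spirit of rank concentration (Agrawal, Saha and Saxena, 2013). Our hard formulas adapt the randomized fingerprinting protocol for equality (Kushilevitz and Nisan, 1997). Section 5 uses minimization of weighted tree automata (Kiefer, Marušić and Worrell, 2017) and the rank-based pruning of Bodlaender et al. (2015). For algebraic representations in knowledge compilation, see Onaka et al. (2025) and de Colnet and Szeider (2026).

## 3 Preliminaries

Logarithms are in base 2, and $k\ge2$. The letter $s\ge4$ denotes an upper bound on both the size of the input representation and its number $n$ of variables. From now on, asymptotic notation hides absolute constants unless $k$ is said to be fixed. We write
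$$\ell_k(s)=k2^k(k+\log\log s).$$

**Terms and clauses.** A **term** on $\mathbf X=\{X_1,\dots,X_n\}$ is a consistent set of literals, viewed as an element of $\{0,1,*\}^{\mathbf X}$. Its size is its number of literals. Variables mapped to $*$ are **free**, and an **instance** is a term without free variables. A **completion** of a term is an instance extending it.

Clauses never contain opposite literals. A **$k$-CNF** is a function definable by clauses of at most $k$ literals. It is **monotone** if these literals can all be taken positive. Both constants count as monotone $k$-CNF. A term **misses** a clause if it contains none of its literals.

**Dual-rail encoding.** A term is an **implicant** of $f$ if all its completions are models. We write $\tilde f(\mathbf t)=1$ if $\mathbf t$ is an implicant, and $\tilde f(\mathbf t)=0$ otherwise. For any CNF defining $f$,
$$\tilde f(\mathbf t)=1\iff \mathbf t\text{ misses no clause}. \tag{1}$$
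The **dual-rail encoding** $f^\pm$ is $\tilde f$ written on pairs $(X_i^+,X_i^-)$, with $1,0,*$ coded as $(1,0),(0,1),(0,0)$. It is false whenever some pair equals $(1,1)$.

An **abductive explanation** for a model $\mathbf x$ is an implicant contained in $\mathbf x$. The function $f^{\mathbf x}$ accepts the characteristic vector of $\mathbf S\subseteq\mathbf X$ iff the restriction $\mathbf x_{\mathbf S}$ is an implicant. It is obtained from $f^\pm$ by setting to 0 the rails opposite to $\mathbf x$ and renaming the others (Ledaguenel et al., 2026).

**Knowledge compilation.** We follow Darwiche and Marquis (2002). A **DNNF** is a circuit of binary $\land$- and $\lor$-gates over literals and constants, in which the children of each $\land$-gate share no variable. It is a **d-DNNF** if the children of each $\lor$-gate have no common model. It is **smooth** if the children of each $\lor$-gate mention the same variables and the root mentions all variables. Smoothing multiplies the size by $O(n)$.

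A **vtree** is a full binary tree whose leaves are the variables. We write $\mathbf X_\nu$ for the variables below a node $\nu$, and $\nu_1,\nu_2$ for its children. A **d-SDNNF** is a d-DNNF given with a vtree such that, for each $\land$-gate, there is a node $\nu$ with the variables of the two children contained in $\mathbf X_{\nu_1}$ and $\mathbf X_{\nu_2}$ respectively. An **FBDD** is a binary decision diagram that reads each variable at most once on each path. It is an **OBDD** if all paths follow a common order.

**XAI queries.** Given nonempty sets $\Sigma_i\subseteq\{0,1,*\}$, consider the implicants of $f$ that belong to $\prod_i\Sigma_i$. An **optimization query** asks for one of minimum total weight, given rational weights on literals. A **counting query** asks for their number in each size.

Taking $\Sigma_i=\{0,1,*\}$ gives all implicants, and taking $\Sigma_i=\{x_i,*\}$ gives the explanations for $\mathbf x$. Optimization covers shortest explanations, additive preferences and stratified preferences. The abductive Shapley value of $X_i$ is computed in polynomial time from the numbers of explanations of each size that do and do not mention $X_i$ (Ledaguenel et al., 2026). It therefore reduces to two counting queries.

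**Universal sets.** A set $U\subseteq\{0,1\}^N$ is **$(N,k)$-universal** if every assignment to at most $k$ coordinates extends to a member of $U$. There is such a set with
$$|U|\le k2^k\log(2N). \tag{2}$$
Indeed, there are at most $(2N)^k$ nonempty assignments to cover. Each is avoided by $m$ random vectors with probability less than $e^{-m/2^k}$, so $m=\lceil k2^k\ln(2N)\rceil$ suffices.

## 4 Dual-rail encoding of a $k$-CNF

Throughout this section, $f$ is a $k$-CNF and $(\mathbf A,\mathbf B)$ is a partition of its variables, called a **cut**.

**Definition 1.** The matrix $M$ has entries $f(\mathbf a,\mathbf b)$, where $\mathbf a$ and $\mathbf b$ range over instances on $\mathbf A$ and $\mathbf B$. The matrix $\widetilde M$ has entries $\tilde f(\rho,\sigma)$, where $\rho$ and $\sigma$ range over terms on $\mathbf A$ and $\mathbf B$.

By (1) and (2), whether a term with $N$ free variables is an implicant is determined by $k2^k\log(2N)$ of its completions. We show that only terms with few free variables matter, first for the number of distinct rows and then for the rank.

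**Distinct rows.** Two instances with the same row in $M$ have the same row in $\widetilde M$, because $\tilde f(\mathbf a,\sigma)$ is the conjunction of $f(\mathbf a,\mathbf b)$ over the completions $\mathbf b$ of $\sigma$.

**Lemma 1.** *If $M$ has at most $w$ distinct rows, then every row of $\widetilde M$ is the row of a term with at most $k2^{k+1}\log w$ free variables.*

*Proof.* Among the terms with the given row, choose $\rho$ whose set $\mathbf F$ of free variables is smallest. For $X_i\in\mathbf F$, setting $X_i$ to 1 changes the row, and can only increase its entries. So there is a term $\sigma_i$ such that $(\rho,\sigma_i)$ is not an implicant but becomes one when $X_i$ is set to 1. By (1), $(\rho,\sigma_i)$ misses a clause $C_i$ containing the positive literal $X_i$.

Mark each variable of $\mathbf F$ independently with probability $1/k$, and give the unmarked ones independent uniform boolean values. Call $X_i$ *good* if it is marked and every other variable of $C_i$ in $\mathbf F$ is unmarked and falsifies its literal in $C_i$. This has probability at least
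$$\frac1k\left(\frac{1-1/k}{2}\right)^{k-1}\ge\frac1{k2^{k+1}}.$$
Fix an outcome whose set $\mathbf G$ of good variables has size at least $|\mathbf F|/(k2^{k+1})$. Set the other marked variables to 0.

Each assignment to $\mathbf G$ now gives a completion $\mathbf a$ of $\rho$. Let $X_i\in\mathbf G$. If $a_i=1$, then $(\mathbf a,\sigma_i)$ is an implicant. If $a_i=0$, then $(\mathbf a,\sigma_i)$ misses $C_i$. These $2^{|\mathbf G|}$ instances thus have distinct rows in $\widetilde M$, and hence in $M$. Therefore $|\mathbf G|\le\log w$. ∎

**Theorem 2.** *If $M$ has at most $w$ distinct rows, with $w\ge4$, then $\widetilde M$ has at most $w^{O(\ell_k(w))}$ distinct rows.*

*Proof.* Let $N=\lceil k2^{k+1}\log w\rceil$. By (2), there is an $(N,k)$-universal set $U$ of size $O(\ell_k(w))$. By Lemma 1, it suffices to consider terms $\rho$ with at most $N$ free variables. For $u\in U$, let $\rho^u$ be the completion giving the value $u_j$ to the $j$-th free variable.

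If $(\rho,\sigma)$ misses a clause, then some $(\rho^u,\sigma)$ misses it too. So the row of $\rho$ is the entrywise conjunction of the rows of the instances $\rho^u$. Each of these has at most $w$ possible values, which leaves at most $w^{|U|}$ rows. ∎

**Rank.** A matrix of rank $r$ can have $2^r$ distinct rows, so the rank needs another argument. We show that a short linear relation between $k$-CNF holds on all terms once it holds on those with few free variables. Fix any field.

**Lemma 3.** *Let $g_1,\dots,g_L$ be monotone $k$-CNF on $y_1,\dots,y_m$, and let $c_1,\dots,c_L$ be scalars. If*
$$\sum_{j=1}^Lc_jg_j(y)=\prod_{i=1}^m(1-y_i)\qquad\text{for all }y\in\{0,1\}^m,$$
*then $L\ge2^{m/k}$.*

*Proof.* Let $\lambda=2^{1/k}-1$. Every function $P$ from a boolean cube to the field is a unique multilinear polynomial. Define the real number
$$\|P\|=\sum_T\lambda^{|T|},$$
where $T$ ranges over the monomials with a nonzero coefficient in $P$ and $|T|$ is the degree. Then $\|P+Q\|\le\|P\|+\|Q\|$ and $\|cP\|\le\|P\|$. Also $\|PQ\|=\|P\|\,\|Q\|$ when $P$ and $Q$ share no variable.

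We prove by induction on the number of variables that $\|g\|\le1$ for every monotone $k$-CNF $g$. This holds for constants. Otherwise $g$ has a clause, say $y_1\lor\dots\lor y_q$ with $1\le q\le k$. Splitting on its first true variable gives
$$g=\sum_{i=1}^q(1-y_1)\cdots(1-y_{i-1})\,y_i\,g^{(i)},$$
where $g^{(i)}$ is $g$ conditioned on $y_1=\dots=y_{i-1}=0$ and $y_i=1$. Each $g^{(i)}$ is a monotone $k$-CNF on the remaining variables. Hence
$$\|g\|\le\sum_{i=1}^q(1+\lambda)^{i-1}\lambda=(1+\lambda)^q-1\le1.$$
Applying $\|\cdot\|$ to the identity in the statement gives $L\ge(1+\lambda)^m=2^{m/k}$. ∎

**Lemma 4.** *Let $g_1,\dots,g_L$ be $k$-CNF and let $\Phi=\sum_jc_j\tilde g_j$. If $\Phi$ vanishes on all terms with at most $k\log L$ free variables, then it vanishes on all terms.*

*Proof.* Suppose that $\Phi$ is not identically zero. Choose $\rho$ with $\Phi(\rho)\neq0$ whose set $\mathbf F$ of free variables is smallest. For $y\in\{0,1\}^{\mathbf F}$, let $\rho_y$ extend $\rho$ by setting $X_i$ to 1 when $y_i=1$ and leaving it free when $y_i=0$. By minimality,
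$$\Phi(\rho_y)=\Phi(\rho)\prod_{X_i\in\mathbf F}(1-y_i).$$
By (1), $y\mapsto\tilde g_j(\rho_y)$ is a monotone $k$-CNF: each clause of $g_j$ missed by $\rho$ becomes the disjunction of the $y_i$ such that $X_i\in\mathbf F$ occurs positively in it. Dividing by $\Phi(\rho)$ and applying Lemma 3 gives $|\mathbf F|\le k\log L$, contrary to the hypothesis. ∎

**Theorem 5.** *Over any field, if $M$ has rank at most $r$, with $r\ge4$ an integer, then $\widetilde M$ has rank at most $r^{O(\ell_k(r))}$.*

*Proof.* Let $K=\lceil k^22^{k+1}\log r\rceil\ge64$ and $h=K^2$. Call a row or a column *small* if its term has at most $h$ free variables. Take a $(2h,k)$-universal set $U$ of size $m\le k2^k\log(4h)=O(\ell_k(r))$, and put $R=r^m$. Then
$$k\log(R+1)\le2km\log r\le K\log(4K^2)\le h. \tag{3}$$

For $u\in U$ and small $\rho,\sigma$, let $\rho^u$ give the value $u_j$ to the $j$-th free variable of $\rho$. Let $\sigma^u$ give the value $u_{h+j}$ to the $j$-th free variable of $\sigma$. By (1) and universality,
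$$\tilde f(\rho,\sigma)=\prod_{u\in U}f(\rho^u,\sigma^u).$$
Each factor is a matrix obtained by selecting rows and columns of $M$, possibly with repetitions. Rank is submultiplicative under entrywise products. So the submatrix of small rows and small columns has rank at most $R$.

Now take any $R+1$ small columns. They satisfy a nontrivial linear relation on the small rows. The column of $\sigma$ is the function $\tilde g_\sigma$, where $g_\sigma$ is the $k$-CNF formed by the $\mathbf A$-parts of the clauses missed by $\sigma$. By (3) and Lemma 4, the relation holds on all rows. So the submatrix of all rows and small columns has rank at most $R$.

Any $R+1$ rows therefore satisfy a nontrivial relation on the small columns. Exchanging $\mathbf A$ and $\mathbf B$ in the previous argument extends this relation to all columns. Thus $\widetilde M$ has rank at most $R$. ∎

**Clauses of two literals.** Here the exponent is constant.

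**Lemma 6.** *For $k=2$, the bounds of Theorems 2 and 5 improve to $w^2+1$ and $r^4$.*

*Proof.* The row of $\rho$ is zero if $\rho$ misses a clause lying inside $\mathbf A$, and similarly for columns. Delete the rows and columns that are zero for this reason. For the remaining pairs $(\rho,\sigma)$, a missed clause has one variable on each side. Write $\rho^0,\rho^1$ for the completions by all zeros and by all ones, and likewise $\sigma^0,\sigma^1$. Then
$$\tilde f(\rho,\sigma)=\tilde f(\rho^0,\sigma)\,\tilde f(\rho^1,\sigma)=\prod_{a,b\in\{0,1\}}f(\rho^a,\sigma^b).$$
The first equality bounds the number of rows and the second bounds the rank. ∎

## 5 Solving hard queries on a compiled $k$-CNF

**Unstructured representations.** Short clauses alone do not help. The reason is the familiar one: an FBDD can choose between two incompatible variable orders.

**Theorem 7.** *Finding a shortest abductive explanation is NP-hard for 3-CNF given as FBDD.*

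*Proof.* Take the standard reduction from 3-SAT to vertex cover (Garey and Johnson, 1979), on a formula with $p$ variables and $q$ clauses. Its graph has edge set $E_0\cup E_1$, where $E_0$ is a disjoint union of $p$ edges and $q$ triangles, and $E_1$ is a disjoint union of stars. The graph has a cover of size $p+2q$ iff the formula is satisfiable. Let
$$f=\bigwedge_{uv\in E_0}(Z\lor X_u\lor X_v)\ \land\bigwedge_{uv\in E_1}(\neg Z\lor X_u\lor X_v).$$
An FBDD of linear size reads $Z$ and then checks the components of $E_Z$ one at a time.

Consider the model with $Z=0$ and all $X_u=1$. An explanation mentioning $Z$ must still cover $E_0$, so its size exceeds $p+2q$. The explanations omitting $Z$ are exactly the covers of $E_0\cup E_1$. Hence there is an explanation of size at most $p+2q$ iff the formula is satisfiable. ∎

**Structured representations.** On a vtree, we can exploit Theorem 5 through a representation whose size is governed by ranks.

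**Definition 2.** A **tensor representation** on a vtree, with alphabets $\Sigma_i\subseteq\{0,1,*\}$, consists of:

- a vector space $V_\nu$ for each node $\nu$;
- a map $\varphi_\nu:\Sigma_i\to V_\nu$ for the leaf $\nu$ of each $X_i$;
- a bilinear map $\mu_\nu:V_{\nu_1}\times V_{\nu_2}\to V_\nu$ for each internal node;
- a linear form $\omega$ on the space of the root.

At internal nodes we set $\varphi_\nu(\rho_1,\rho_2)=\mu_\nu(\varphi_{\nu_1}(\rho_1),\varphi_{\nu_2}(\rho_2))$. The function represented is $g=\omega\circ\varphi_{\mathrm{root}}$. The **width** is $\max_\nu\dim V_\nu$.

The following operations are standard (see Section 2). We include proofs in the form we need.

**Lemma 8.** *Over a prime field $\mathbb F_p$, each of the following can be done in polynomial time.*

1. *Convert a d-SDNNF of size $s$ into a tensor representation of width $O(s)$.*
2. *Compute the pointwise product of two representations on the same vtree and alphabets, multiplying their widths.*
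3. *Reduce a representation of $g$ so that each $\dim V_\nu$ equals the rank of $g$ at the cut $(\mathbf X_\nu,\mathbf X\setminus\mathbf X_\nu)$.*
4. *Find a term of minimum weight with $g(\mathbf t)\ne0$, if there is one.*
5. *Compute the polynomial $\sum_{\mathbf t}g(\mathbf t)z^{|\mathbf t|}$.*

*Proof.* (1) Propagate constants. The case of a constant circuit is trivial. Otherwise, let $\varphi_\nu$ list the constant 1 and the values of all gates whose variables lie in $\mathbf X_\nu$. By induction on gates, each value is bilinear in $\varphi_{\nu_1}$ and $\varphi_{\nu_2}$. A gate already listed at one child is multiplied by the constant 1 of the other. Any other $\land$-gate is a product of one coordinate from each child. Any other $\lor$-gate is the sum of its children, by determinism.

(2) Take tensor products of the spaces and maps.

(3) Compute bottom-up the span $U_\nu$ of the vectors $\varphi_\nu(\rho)$, by applying $\mu_\nu$ to pairs of basis vectors. Each assignment to the variables outside $\mathbf X_\nu$ defines a linear form on $U_\nu$. Compute the span $C_\nu$ of these forms top-down. At the root it is spanned by $\omega$. The space $C_{\nu_1}$ is spanned by the forms $u\mapsto c(\mu_\nu(u,u'))$, for $c$ and $u'$ in bases of $C_\nu$ and $U_{\nu_2}$, and symmetrically for $\nu_2$.

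Let $N_\nu\subseteq U_\nu$ be the common kernel of $C_\nu$. The map $\mu_\nu$ sends both $N_{\nu_1}\times U_{\nu_2}$ and $U_{\nu_1}\times N_{\nu_2}$ into $N_\nu$. So the representation passes to the quotients $U_\nu/N_\nu$. The matrix of $g$ at the cut pairs a spanning set of $U_\nu$ with a spanning set of $C_\nu$, so its rank is $\dim U_\nu/N_\nu$.

(4) At each node we keep at most $\dim V_\nu$ terms, with this invariant: every $\varphi_\nu(\rho)$ is a linear combination of the vectors of kept terms that weigh no more than $\rho$. The candidates are all letters at a leaf, and all pairs of kept terms at an internal node. By bilinearity, the candidates satisfy the invariant. Scan them by nondecreasing weight, and discard a candidate if its vector is spanned by those already kept. This preserves the invariant. At the root, if $g(\mathbf t)\ne0$, then $g$ is nonzero on some kept term that weighs no more than $\mathbf t$.

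(5) Compute $\sum_\rho\varphi_\nu(\rho)z^{|\rho|}$ bottom-up, using bilinearity. ∎

**Theorem 9.** *Given a d-SDNNF of size $s$ for a $k$-CNF, optimization and counting queries can be answered deterministically in time $s^{O(\ell_k(s))}$, up to a factor polynomial in the length of the weights. This is $s^{O(\log\log s)}$ for fixed $k$. For $k=2$ the time is polynomial.*

*Proof.* Fix a prime $p$. By items 1 and 3 of Lemma 8, $f$ has rank $O(s)$ over $\mathbb F_p$ at every cut of the vtree. By Theorem 5, $\tilde f$ has rank at most $W=s^{O(\ell_k(s))}$ at these cuts. For $k=2$, Lemma 6 gives $W=O(s^4)$.

Let $f_i$ be the restriction of $\tilde f$ to terms whose free variables are among $X_1,\dots,X_i$. Thus $f_0=f$ and $f_n=\tilde f$. For $b\in\{0,1\}$, let $f_{i-1}^b$ extend $f_{i-1}$ by reading a $*$ at $X_i$ as $b$. Then
$$f_i=f_{i-1}^0\cdot f_{i-1}^1. \tag{4}$$
Each factor is represented by extending one leaf map in the representation of $f_{i-1}$. We take the product and reduce it. The matrices of $f_i$ are submatrices of those of $\tilde f$, so the reduced width is at most $W$. After $n$ rounds we have a representation of $\tilde f$, and no product had width above $W^2$.

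Now restrict the leaf alphabets to the sets $\Sigma_i$ of the query. Item 4 with $p=2$ answers an optimization query. Item 5 answers a counting query modulo $p$. The counts are at most $3^n$, so the first $2n$ primes determine them by Chinese remaindering. ∎

In particular, for fixed $k$, finding a shortest explanation on these inputs is not NP-hard unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.

**Clauses of two literals.** An elementary observation completes Table 1: for $k=2$, explanations need no vtree.

**Theorem 10.** *Given a d-DNNF of size $s$ for a 2-CNF $f$ and a model $\mathbf x$, a d-DNNF of size $O(s)$ for $f^{\mathbf x}$ can be computed in polynomial time.*

*Proof.* Let $\mathbf N$ be the set of variables whose flip turns $\mathbf x$ into a non-model. Every explanation mentions all of $\mathbf N$. For $\mathbf S\supseteq\mathbf N$, let $\mathbf x'$ agree with $\mathbf x$ exactly on $\mathbf S$.

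If a clause has exactly one literal true in $\mathbf x$, then the variable of that literal is in $\mathbf N$, so both $\mathbf x_{\mathbf S}$ and $\mathbf x'$ contain it. If it has two, then $\mathbf x_{\mathbf S}$ and $\mathbf x'$ contain the same literals of the clause. Hence $\tilde f(\mathbf x_{\mathbf S})=f(\mathbf x')$.

It therefore suffices to condition the circuit on $\mathbf x_{\mathbf N}$, negate the remaining variables that are 0 in $\mathbf x$, and conjoin the variables of $\mathbf N$. ∎

## 6 Compiling $f^\pm$

**Upper bound.** For OBDD, the procedure of Theorem 9 needs no linear algebra and returns an ordinary diagram.

**Theorem 11.** *Given an OBDD of size $s$ for a $k$-CNF $f$, an OBDD for $f^\pm$ can be computed in time, and hence of size, $s^{O(\ell_k(s))}$. For $k=2$ the time is polynomial.*

*Proof.* Use layered diagrams that read every variable in the given order, with one outgoing edge per letter. Merge equivalent nodes bottom-up and delete unreachable ones. The nodes of each layer then correspond to the distinct rows at the associated cut. The diagram of $f$ has width $O(s)$. By Theorem 2, or Lemma 6 if $k=2$, the reduced diagram of every $f_i$ has width at most $s^{O(\ell_k(s))}$, or $O(s^2)$ respectively.

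Compute $f_1,\dots,f_n$ by (4), using the product of two diagrams and reducing after each round. Finally, replace each ternary node for $X_i$ by three binary nodes that read $X_i^+,X_i^-$ and reject $(1,1)$. ∎

Every algorithm that takes a d-DNNF or a decision-DNNF for $f^\pm$ can be run on this output. Conditioning it also gives an OBDD of size $s^{O(\ell_k(s))}$ for $\forall\mathbf Y f$, for any set $\mathbf Y$ of variables.

**Lower bound.** We now show that the double logarithm is necessary, even for one decision and without determinism or structure in the target circuit.

**Theorem 12.** *There are constants $c,C>0$ with the following property. For every $k\ge3$ and $s\ge2^{Ck}$, there are a $k$-CNF $f$ and a model $\mathbf x$ such that:*

- *$f$ has at most $s$ variables, at most $s$ clauses, and an OBDD of size at most $s$;*
- *every DNNF for $f^{\mathbf x}$ or for $f^\pm$ has size at least $s^{\,c\,2^k\log\log s}$.*

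*For $k=3$, the formula is Horn.*

The construction uses the fact that two permutations $\gamma,\beta$ of $[d]=\{1,\dots,d\}$ are equal iff $\gamma(P)=\beta(P)$ for every $P\subseteq[d]$. An instance specifies one set $P$, so an OBDD only needs to remember the $2d$ bits of $(P,\gamma(P))$. An explanation can leave $P$ free. It must then pass every test, and all $\log d!=\Theta(d\log d)$ bits of $\gamma$ matter.

There is a constant $\eta>0$ such that, for every even $N\ge4$, some 3-regular graph on $N$ vertices has at least $\eta|I|$ edges leaving each set $I$ of at most $N/2$ vertices. This follows from Bollobás (1988) for large $N$, and any connected 3-regular graph will do for the finitely many other values.

Let $d\ge2$, and take such a graph $(V,E)$ with $|V|=2^{k-2}d$. Partition its edges into classes $E_\alpha$ of size $3d$, indexed by $\alpha\in\{0,1\}^{k-3}$. Let $\mathfrak S$ be the set of permutations of $[d]$.

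**Definition 3.** The formula $f_{k,d}$ has the following variables:

- $Z_1,\dots,Z_{k-3}$;
- $R_{e,\gamma,u}$, for $e\in E$, $\gamma\in\mathfrak S$ and $u\in[d]$;
- $Y_{v,\beta}$, for $v\in V$ and each triple $\beta=(\beta_e)_{e\ni v}$ of permutations.

Let $D_\alpha$ be the clause on the $Z$-variables falsified exactly by $\alpha$. It is empty when $k=3$. The clauses of $f_{k,d}$ are
$$\neg R_{e,\gamma,u}\lor\neg R_{e,\gamma',u'}\qquad\text{for }\gamma\ne\gamma', \tag{5}$$
$$\neg Y_{v,\beta}\lor\neg Y_{v,\beta'}\qquad\text{for }\beta\ne\beta', \tag{6}$$
$$D_\alpha\lor\neg Y_{v,\beta}\lor\neg R_{e,\gamma,u}\lor R_{e,\gamma,u'}\qquad\text{for }v\in e\in E_\alpha,\ u\ne u',\ \beta_e(u)=\gamma(u'). \tag{7}$$

This is a $k$-CNF, and it is Horn for $k=3$. The all-zero instance $\mathbf 0$ is a model. There are $2^{O(k+d\log d)}$ variables and clauses.

**Lemma 13.** *The formula $f_{k,d}$ has an OBDD of size $2^{O(k+d^2)}$.*

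*Proof.* First read the $Z$-variables and store their value $\alpha$. The clauses (7) for edges outside $E_\alpha$ are now satisfied.

Next read the $R$-variables edge by edge. To check (5), store the permutation $\gamma_e$ of the first true variable of the current edge, and forget it when the edge is finished. For each $e\in E_\alpha$, also build and retain the sets
$$P_e=\{u: R_{e,\gamma_e,u}=1\},\qquad Q_e=\gamma_e(P_e).$$
Both are empty if no variable of $e$ is true.

Finally read the $Y$-variables vertex by vertex, using one bit to check (6). When $Y_{v,\beta}$ is true, its clauses (7) hold iff $\beta_e(P_e)\subseteq Q_e$ for every $e\in E_\alpha$ containing $v$. This is determined by the stored sets.

The sets occupy $3d\cdot2d$ bits, so the width is at most $2^{k+6d^2}(d!+1)$. Multiplying by the number of variables gives the bound. ∎

Call a set $\mathbf F$ of $R$- and $Y$-variables **admissible** if freeing $\mathbf F$ and all $Z$-variables in $\mathbf 0$ leaves an implicant. Partition the $R$- and $Y$-variables into **blocks**: one block $\{R_{e,\gamma,u}\}_\gamma$ for each pair $(e,u)$, and one block $\{Y_{v,\beta}\}_\beta$ for each $v$. Let $b$ be the number of blocks.

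A **labeling** is a family $\Gamma=(\Gamma_e)_{e\in E}$ of permutations. Write $\Gamma|v$ for its triple at the vertex $v$, and let
$$\mathbf F_\Gamma=\{R_{e,\Gamma_e,u}: e\in E,\ u\in[d]\}\cup\{Y_{v,\Gamma|v}:v\in V\}.$$

**Lemma 14.** *Every admissible set has size at most $b$. Those of size $b$ are exactly the sets $\mathbf F_\Gamma$.*

*Proof.* The term associated with $\mathbf F$ misses a clause iff every $R$- or $Y$-variable occurring negatively in it belongs to $\mathbf F$. So $\mathbf F$ is admissible iff it contains none of the pairs in (5) and (6), and no pair
$$\{Y_{v,\beta},R_{e,\gamma,u}\}\qquad\text{with }v\in e\text{ and }\beta_e(u)\ne\gamma(u). \tag{8}$$
In particular, an admissible set meets each block at most once, and every $\mathbf F_\Gamma$ is admissible.

Suppose that an admissible set meets every block. By (5), its variables for an edge $e$ share one permutation $\Gamma_e$. By (8), its variable $Y_{v,\beta}$ satisfies $\beta_e(u)=\Gamma_e(u)$ for all $e\ni v$ and all $u$. So the set is $\mathbf F_\Gamma$. ∎

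**Lemma 15.** *A smooth DNNF whose models are the characteristic vectors of the admissible sets has at least $(d!)^{\eta|V|/3}$ gates.*

*Proof.* For a labeling $\Gamma$ and a gate $g$, let $I_\Gamma(g)$ be the set of vertices $v$ such that $Y_{v,\Gamma|v}$ occurs below $g$. Walk down from the root through gates satisfied by $\mathbf F_\Gamma$. At an $\lor$-gate, move to a satisfied child, which leaves $I_\Gamma$ unchanged by smoothness. At an $\land$-gate, move to the child with the larger $I_\Gamma$. Assign $\Gamma$ to the first gate $g$ with $|I_\Gamma(g)|\le2|V|/3$. Then $|I_\Gamma(g)|>|V|/3$, so at least $\eta|V|/3$ edges leave $I_\Gamma(g)$.

Suppose that $\Gamma$ and $\Gamma'$ are assigned to the same gate $g$, and let $\mathbf W$ be the set of variables below $g$. Consider
$$\mathbf H=(\mathbf F_\Gamma\cap\mathbf W)\cup(\mathbf F_{\Gamma'}\setminus\mathbf W),\qquad \mathbf H'=(\mathbf F_{\Gamma'}\cap\mathbf W)\cup(\mathbf F_\Gamma\setminus\mathbf W).$$
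The set $\mathbf H$ satisfies $g$. At each $\land$-gate above $g$ on the walk of $\Gamma'$, the child not taken has no variable in $\mathbf W$, so $\mathbf H$ satisfies it too. Hence $\mathbf H$ is admissible, and by symmetry so is $\mathbf H'$. Since $|\mathbf H|+|\mathbf H'|=2b$, Lemma 14 gives $\mathbf H=\mathbf F_{\Gamma''}$ for some labeling $\Gamma''$.

If $v\in I_\Gamma(g)$, then $\mathbf H$ contains $Y_{v,\Gamma|v}$, so $\Gamma''|v=\Gamma|v$. Otherwise the variable of $\mathbf H$ in the block of $v$ comes from $\mathbf F_{\Gamma'}$, so $\Gamma''|v=\Gamma'|v$. For every edge $e$ leaving $I_\Gamma(g)$, its two endpoints therefore give $\Gamma_e=\Gamma''_e=\Gamma'_e$.

Thus all labelings assigned to $g$ agree with $\Gamma$ on a fixed set of at least $\eta|V|/3$ edges. Each gate receives at most $(d!)^{|E|-\eta|V|/3}$ of the $(d!)^{|E|}$ labelings. ∎

*Proof of Theorem 12.* Take $f=f_{k,d}$ and $\mathbf x=\mathbf 0$, with $d=\lfloor\varepsilon\sqrt{\log s}\rfloor$. If $\varepsilon$ is a small enough constant and $C$ is then chosen large enough, the first item follows from Lemma 13 and the count after Definition 3.

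A DNNF of size $S$ for $f^\pm$ or $f^{\mathbf x}$ gives one for the admissible sets, by conditioning and renaming literals. After smoothing, it has $O(sS)$ gates. By Lemma 15,
$$\log S\ \ge\ \frac\eta3\,2^{k-2}d\log(d!)-\log s-O(1).$$
The first summand is $\Omega(2^k\log s\log\log s)$. For $C$ large enough, it is at least twice the amount subtracted. ∎

**Remark 1.** The same formulas show that Theorems 2 and 5 are optimal for fixed $k\ge3$, up to the constant in the exponent. Consider the cut separating the $Y$-variables from the others. By Lemma 13, $M$ has $2^{O(d^2)}$ distinct rows. By Lemma 14, the two halves of the terms associated with the sets $\mathbf F_\Gamma$ index an identity submatrix of $\widetilde M$ of order $(d!)^{|E|}=2^{\Omega(d^2\log d)}$.

**Remark 2.** Theorems 11 and 12 are uniform in $k$. Together they show that the worst-case cost of the dual-rail encoding is quasi-polynomial in $s$ exactly when the clause width is $O(\log\log s)$.

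## 7 Conclusion

For a classifier with clauses of bounded width and an OBDD of size $s$, compiling the dual-rail encoding has polynomial cost at width two and worst-case cost $s^{\Theta(\log\log s)}$ at every larger width. The corresponding rank bound gives algorithms with running time $s^{O(\log\log s)}$ for optimal explanations, explanation counts and abductive Shapley values on structured d-DNNF.

We leave two questions open. First, our lower bound concerns representation size. It applies to any method that builds a DNNF of the explanations, but it does not exclude a different algorithm running in polynomial time. Second, Theorem 9 builds a tensor representation of the implicants, which may use cancellation. We do not know whether a d-SDNNF of size $s$ for a $k$-CNF always yields a d-SDNNF of size $s^{O(\log\log s)}$ for its dual-rail encoding.
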